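# The Regular Languages of DeltaNet without Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition matrices of DeltaNet have no negative eigenvalues. As a consequence, DeltaNet cannot compute parity, but it has not been known which regular languages it does recognize. This article answers the question for networks of any depth with exact recurrences and finite-precision activations. A regular language is recognized if and only if it is insensitive to the length of long repetitions of one letter and of two letters. Four layers suffice. This class lies strictly between the star-free and the regular languages, and it contains $\mathsf{NC}^1$-complete languages. More generally, every linear recurrent architecture that contains DeltaNet recognizes one of three classes of regular languages, and a spectral test decides which.

**Contents.** 1 Introduction · 2 Results · 3 Consequences and Limits · 4 Characterization of the Recognizable Languages · 5 Conclusion

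## 1 Introduction

Linear recurrent networks such as DeltaNet [15] and Gated DeltaNet [18] are sequence models that update their state by an input-dependent affine map. They serve as layers of large language models [6, 10]. One challenge for such models is to track the state of a finite system over a long input [11]. The standard measure of this ability is the class of regular languages that an architecture recognizes.

This class is known at two extremes. Non-negative diagonal transitions give exactly the star-free languages [14]. Delta-rule transitions and their relatives give all regular languages when negative eigenvalues are admitted [4, 12, 17]; see also [9].

The original DeltaNet lies in between, because its transitions are not diagonal and their eigenvalues are in $[0,1]$. Grazzi et al. [4] proved that it cannot compute parity. Petty, Merrill, and Sabharwal [13] showed that the gated version recognizes every star-free language, and that rounding inside the recurrence can be exploited to obtain parity. They also recognized $(abab)^*$ in exact arithmetic with non-negative eigenvalues, using matrices that are not of DeltaNet form. To the best of our knowledge, the power of the DeltaNet recurrence itself, unaided by rounding errors, has remained undetermined. The same holds for general matrices with non-negative eigenvalues.

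In this article, we determine both classes. The recurrence is evaluated exactly, and the activations passed between layers take finitely many values. The contributions are these:

*1. We characterize the regular languages of DeltaNet and Gated DeltaNet.*

They are the regular languages for which membership of $uw^nv$ is eventually independent of $n$ whenever $w$ has length one or two. For example, no DeltaNet computes the parity of the number of occurrences of $ab$, but a DeltaNet with four layers does so for $aab$.

*2. We classify all linear recurrent architectures that contain DeltaNet.*

The only relevant quantity is the least number of transitions whose product has an eigenvalue outside $[0,\infty)$. This number is one, two, or three. The classification separates Gated DeltaNet from Kimi Delta Attention [6].

*3. We show that $\mathsf{NC}^1$-complete state tracking does not require negative eigenvalues.*

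Every regular language becomes recognizable when two filler tokens follow each letter, whereas one filler token is not enough. On inputs of length $n$, the states need only $O(1)$ mantissa bits and $O(\log n)$ exponent bits.

Section 2 introduces the model and outlines the results. Section 3 discusses their consequences and the role of the assumptions. Section 4 contains the proofs, and Section 5 closes with open questions.

## 2 Results

This section defines the networks and the language classes, and then sketches the argument that connects them.

### 2.1 Linear Recurrent Networks

We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. A *layer* maps a word $x_1\cdots x_n$ over a finite alphabet to a word $y_1\cdots y_n$ over another finite alphabet. It has finitely many *heads*. Each head has an initial real vector $h_0$ and evolves by
$$h_t=A(x_t)\,h_{t-1}+c(x_t).$$
The output is $y_t=\operatorname{dec}(H_t,x_t)$, where $H_t$ stacks the states of all heads. For each letter $a$, the *decoder* $\operatorname{dec}(\cdot,a)$ is a function of the signs of finitely many real polynomials. A *network* is a composition of layers whose last output alphabet is $\{0,1\}$. It *recognizes* the language of all non-empty words on which the last output is $1$.

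This is the layer format of [4], with the finite precision placed on the outputs. A decoder may apply queries, normalize, round to a finite data type, and then apply an arbitrary function. It may also copy its input, which covers residual connections. The columns of a matrix-valued state are heads with equal transitions. Short convolutions are covered by Lemma 11.

A *Gated DeltaNet* is a network whose heads have the form
$$h_t=\alpha\,(I-\beta kk^\top)\,h_{t-1}+\beta\nu k,$$
where $\alpha,\beta\in[0,1]$, the unit vector $k$, and the scalar $\nu$ depend on $x_t$. A *DeltaNet* has $\alpha=1$ throughout. By $\Delta$ we denote the set of all matrices $I-\beta kk^\top$ of this kind, in all dimensions.

Let $\mathcal F\supseteq\Delta$ be a set of real square matrices. An *$\mathcal F$-network* has all transitions $A(a)$ in $\mathcal F$ and arbitrary offsets $c(a)$. The *order* $p(\mathcal F)$ is the largest $p\ge0$ such that every product of at most $p$ matrices from $\mathcal F$ has all its eigenvalues in $[0,\infty)$.

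### 2.2 Repetition-Invariance

A language $L\subseteq\Sigma^+$ is *$p$-repetition-invariant* if there is an $N\ge1$ such that
$$uw^Nv\in L\iff uw^{N+1}v\in L$$
for all words $u,v,w$ with $1\le|w|\le p$. We denote the class of regular languages with this property by $\mathcal R_p$. Thus $\mathcal R_0$ consists of all regular languages. By Schützenberger's theorem [16], $\mathcal R_\infty$ consists of the star-free languages. Related conditions are studied in temporal logic under the name of stuttering [8].

**Example 1.** For a word $z$, let $L_z$ be the set of non-empty words over $\{a,b\}$ with an even number of occurrences of $z$ as a factor. For $z\in\{a,ab,aab\}$, membership of $z^n$ in $L_z$ alternates with $n$. On the other hand, lengthening a long repetition of one letter creates no occurrence of $ab$. Lengthening a long repetition of at most two letters creates no occurrence of $aab$. Hence
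$$L_a\in\mathcal R_0\setminus\mathcal R_1,\qquad L_{ab}\in\mathcal R_1\setminus\mathcal R_2,\qquad L_{aab}\in\mathcal R_2\setminus\mathcal R_\infty .\qquad\square$$

### 2.3 Approach and Results

A product of two positive semidefinite matrices has non-negative eigenvalues. A product of three need not, as is well known [1].

**Example 2.** Replacing coordinates $i$ and $j$ by their average is the DeltaNet step with $\beta=1$, $\nu=0$, and $k=(e_i-e_j)/\sqrt2$. Averaging the pairs $(2,3)$, $(1,3)$, $(1,2)$ in turn gives
$$(1,1,-2)\mapsto(1,-\tfrac12,-\tfrac12)\mapsto(\tfrac14,-\tfrac12,\tfrac14)\mapsto-\tfrac18\,(1,1,-2).$$
Three steps flip a sign. In particular, $p(\mathcal F)\le2$ for every $\mathcal F\supseteq\Delta$. $\square$

On an input of period at most $p(\mathcal F)$, no layer can sustain an oscillation of longer period. This yields a necessary condition.

**Proposition 7:** *Every regular language recognized by an $\mathcal F$-network belongs to $\mathcal R_{p(\mathcal F)}$.*

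The converse is the main difficulty. The known way to simulate an automaton with rank-one updates cuts the input into blocks by counting positions modulo a constant. It then spreads the update for one block over the next block [12, 17]. By Proposition 7, such a position counter does not exist in DeltaNet.

We therefore use a clock that runs only when there is work to do. First, we condense the input by deleting the positions that lie deep inside a repetition of period at most $p$. These positions do not affect a suitably enlarged automaton. Near every remaining position, the input is irregular enough for a local rule to reserve $p+1$ consecutive steps. These steps advance the clock. Consequently, each block has a condensed form of bounded length, although the block itself may be arbitrarily long. We obtain the two main results.

**Theorem 16:** *Let $\mathcal F\supseteq\Delta$. The regular languages recognized by $\mathcal F$-networks are exactly those in $\mathcal R_{p(\mathcal F)}$.*

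**Theorem 17:** *DeltaNets with four layers, Gated DeltaNets of any depth, and networks with arbitrary symmetric positive semidefinite transitions all recognize the same regular languages, namely those in $\mathcal R_2$.*

## 3 Consequences and Limits

This section applies the theorems to existing architectures and explains what the assumptions contribute.

### 3.1 The Effect of the Transition Family

| Architecture | Transitions | Regular languages |
|---|---|---|
| DeltaNet, Gated DeltaNet | $\alpha A$ with $A\in\Delta$ | $\mathcal R_2$ |
| Kimi Delta Attention [6] | $AD$ with $A\in\Delta$ and $D$ diagonal with entries in $[0,1]$ | $\mathcal R_1$ |
| DeltaProduct [17], two factors | products of two matrices from $\Delta$ | $\mathcal R_1$ |
| General non-negative spectrum | all matrices with eigenvalues in $[0,\infty)$ | $\mathcal R_1$ |
| DeltaProduct, three factors | products of three matrices from $\Delta$ | all |

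The first row is Theorem 17. In the next three rows, single transitions have non-negative eigenvalues, so the order is at least one. Lemma 12 provides $A_0,A_1,A_2\in\Delta$, with $A_0$ diagonal, such that $A_2A_1A_0$ has a non-real eigenvalue. In these three rows $A_1A_0$ is a single transition, so the order is exactly one. In the last row $A_2A_1A_0$ is a single transition, so the order is zero.

In particular, Kimi Delta Attention recognizes $L_{ab}$ and $(abab)^+$. No Gated DeltaNet recognizes either language, whatever its depth and width.

### 3.2 The Effect of Filler Tokens

Let $L^{(j)}$ be obtained from $L$ by inserting $j$ copies of a new letter $\diamond$ after every letter of every word.

**Corollary 3.** *For every regular $L$, a DeltaNet with four layers recognizes $L^{(2)}$. In particular, DeltaNet recognizes an $\mathsf{NC}^1$-complete language. For $L=(aa)^+$, no Gated DeltaNet recognizes $L^{(1)}$.*

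*Proof.* Let $|w|\in\{1,2\}$. In a word of $L^{(2)}$, a factor of length $3|w|$ contains exactly $|w|$ letters other than $\diamond$. In $w^3$ this number is divisible by three. Hence no word of $L^{(2)}$ contains $w^3$, and $L^{(2)}\in\mathcal R_2$ with $N=3$.

The word problem of $S_5$ is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions [2], and it remains so with fillers. Finally, membership of $(a\diamond)^n$ in $((aa)^+)^{(1)}$ alternates with $n$. All claims now follow from Theorem 17. $\square$

By Proposition 18, logarithmically many bits per state coordinate suffice, at a larger constant depth. Diagonal state-space models with logarithmic precision lie in $\mathsf{TC}^0$ [11]. They cannot simulate this DeltaNet unless $\mathsf{TC}^0=\mathsf{NC}^1$.

### 3.3 The Role of the Assumptions

Our networks read the signs of states that decay exponentially, as a scale-invariant normalization does. Some readout of this delicacy is unavoidable. Proposition 19 shows that decoders with a fixed margin confine Gated DeltaNet to the star-free languages.

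The impossibility results use both parts of the model. Rounding inside the recurrence makes the update non-linear and can produce parity [13]. Finiteness of the activations is also needed.

**Example 4.** Suppose that a first layer passes on the real number $2^{-t}$ without rounding. On input $(ab)^n$, let a second layer start at $h_0=(1,1)$. It projects onto the line through $(-2^{-t},1)$ at letter $a$ and onto the line through $(1,2^{-t})$ at letter $b$. These lines have directions $\varphi_t=t\pi/2+\arctan 2^{-t}$. Since $0<\varphi_t-\varphi_{t-1}<\pi/2$, the state $h_t$ is a positive multiple of $(\cos\varphi_t,\sin\varphi_t)$. The first coordinate of $h_{2n}$ therefore has sign $(-1)^n$. $\square$

## 4 Characterization of the Recognizable Languages

Section 4.1 proves that repetition-invariance is necessary. Section 4.2 treats the combinatorics of words, and Section 4.3 constructs the individual layers. Section 4.4 combines them into the main theorems. Section 4.5 considers precision and margins.

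**Notation.** The minimal automaton of a regular language $L\subseteq\Sigma^+$ has state set $Q$ and initial state $q_0$. The state reached from $q$ by a word $w$ is $q\cdot w$.

### 4.1 Necessity of Repetition-Invariance

We first restate the invariance in terms of the automaton.

**Lemma 5.** *Let $L$ be regular and $0\le p\le\infty$. The following statements are equivalent, where $w$ ranges over the words with $1\le|w|\le p$:*

1. *$L\in\mathcal R_p$.*
2. *For all $u,v,w$, membership of $uw^nv$ in $L$ is eventually constant in $n$.*
3. *$q\cdot w^{|Q|}=q\cdot w^{|Q|+1}$ for all $q\in Q$ and all $w$.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ are immediate. Assume 2 and write $q=q_0\cdot u$. The sequence $q\cdot w^n$ is periodic from $n=|Q|$ on. For every $v$, membership of $uw^nv$ is therefore periodic from $n=|Q|$ on. Being eventually constant, it is constant on this range. No suffix distinguishes the two states in 3, so they are equal by minimality. $\square$

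Statement 3 shows that membership in $\mathcal R_2$ can be decided from the automaton in polynomial time.

A sequence of words $X_0,X_1,\dots$ is a *$d$-progression* if there are words $u,w,v$ with $|w|=d\ge1$ and an $n_0$ such that $X_{n_0+n}=uw^nv$ for all $n\ge0$.

**Lemma 6.** *Let the inputs of a layer form a $d$-progression given by $u,w,v$. Suppose that for each non-empty prefix $z$ of $w$ or of $v$, the last output on $uw^nz$ is eventually constant in $n$. Then the outputs form a $d$-progression.*

*Proof.* Choose $n_1$ such that these finitely many outputs are constant for $n\ge n_1$. Let $u'$ be the output word on $uw^{n_1}$. Every further copy of $w$ produces the same word $w'$ of length $d$, and the suffix $v$ then produces a fixed word $v'$. The output on $uw^{n_1+n}v$ is $u'(w')^nv'$. $\square$

The next proof extends the Jordan form argument of [4, 14] to repetitions with a prefix and a suffix.

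**Proposition 7.** *Every regular language recognized by an $\mathcal F$-network belongs to $\mathcal R_{p(\mathcal F)}$.*

*Proof.* Let $1\le d\le p(\mathcal F)$. Consider a layer whose inputs form a $d$-progression given by $u,w,v$. Its stacked state $s_n$ after $uw^n$ satisfies $s_{n+1}=Ms_n+c$ for a fixed vector $c$. The matrix $M$ is block diagonal, and each block is a product of $d$ matrices from $\mathcal F$. Hence
$$\begin{pmatrix}M&c\\0&1\end{pmatrix}$$
has all its eigenvalues in $[0,\infty)$. By the Jordan form, every coordinate of $s_n$ agrees for large $n$ with a finite sum $\sum_i\pi_i(n)\lambda_i^n$, where the $\pi_i$ are real polynomials and $\lambda_i>0$.

Such sums form a ring containing the constants. Each of them has eventually constant sign, because it either vanishes identically or is dominated by the leading term of its largest base. For a fixed word $z$, the state after $uw^nz$ is a fixed affine function of $s_n$. Every polynomial tested by the decoder thus has eventually constant sign. By Lemma 6, the outputs form a $d$-progression.

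By induction over the layers, the network maps $d$-progressions to $d$-progressions. The last letter of a progression is eventually constant. The claim follows from Lemma 5. $\square$

### 4.2 Condensed Forms and Slots

Fix a finite $p\ge0$ and a language $L\in\mathcal R_p$, and let $N=|Q|$. Networks are causal, so we may treat a finite input as a prefix of an infinite word $x=x_1x_2\cdots$. We write $q_t=q_0\cdot x_1\cdots x_t$ and set $x_t=\#$ for $t\le0$, where $\#\notin\Sigma$.

Let $\ell=pN+1$ and $\Omega=(\Sigma\cup\{\#\})^\ell$. The *window* at $t$ is $W_t=x_{t-\ell+1}\cdots x_t\in\Omega$. A position $t\ge1$ is *idle* if $W_t=W_{t-d}$ for some $d\in[p]$, and *active* otherwise.

**Lemma 8.** *Let $t\ge1$ and $d\in[p]$. If $W_t=W_{t-d}$, then $t-d\ge\ell$ and $q_t=q_{t-d}$.*

*Proof.* If $t-d<\ell$, then $W_{t-d}$ contains more letters $\#$ than $W_t$. Thus $t-d\ge\ell$. The last $\ell+d\ge(N+1)d$ letters of $x_1\cdots x_t$ have period $d$. Hence $x_1\cdots x_t=uw^{N+1}$ and $x_1\cdots x_{t-d}=uw^N$ with $|w|=d$. Lemma 5 gives $q_t=q_{t-d}$. $\square$

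A quantity that is invariant under replicating letters can be computed on the condensed form of a word, in which the replicates are deleted [5]. We need an online version of this reduction for periods up to $p$. An idle position can change $q_t$, so we first enlarge the automaton to remember one state per window.

Let $P=Q^\Omega$ be the finite set of *tables*. For $t\ge1$, define $f_t:P\to P$ by
$$f_t(T)(W)=\begin{cases}T(W_{t-1})\cdot x_t&\text{if }W=W_t,\\ T(W)&\text{otherwise.}\end{cases}$$
The map $f_t$ depends only on the last $\ell+1$ letters. Let $T_0$ be the constant table $q_0$ and let $T_t=f_t(T_{t-1})$. The *condensed form* of $x$ is the sequence of the maps $f_t$ at the active positions. The next result shows that it loses no information about the tables.

**Proposition 9.** *We have $T_t(W_t)=q_t$ for all $t\ge0$. If $t$ is idle, then $T_t=T_{t-1}$.*

*Proof.* The first claim follows by induction from $T_t(W_t)=T_{t-1}(W_{t-1})\cdot x_t$.

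Let $t$ be idle, and choose the least $d\in[p]$ with $W_t=W_{t-d}$. The entry $W_t$ is not overwritten strictly between times $t-d$ and $t$. By Lemma 8,
$$T_{t-1}(W_t)=T_{t-d}(W_{t-d})=q_{t-d}=q_t=T_t(W_t).$$
No other entry can change at time $t$. $\square$

We now reserve time for the clock. The use of local maxima to break symmetry is standard, as in deterministic coin tossing [3]. The marker lemma of symbolic dynamics [7] is closely related.

Fix a total order on $\Omega$. An active position $s$ is a *peak* if $W_s>W_{s'}$ for every active $s'$ with $0<|s-s'|\le p$. The *slot* of a peak $s$ is the interval $\{s+p,\dots,s+2p\}$. Its positions have *phases* $1,\dots,p+1$. Positions outside all slots have phase $0$.

**Lemma 10.** *The slots have the following properties:*

1. *They are pairwise disjoint.*
2. *The phase of $t$, the activity of $t$, and $f_t$ are functions of the last $\ell+4p+1$ letters up to $t$.*
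3. *An interval of positions that meets no slot contains at most $2p|\Omega|$ active positions.*

*Proof.* 1. If two peaks were within distance $p$, each would have a larger window than the other. Hence peaks are at least $p+1$ apart.

2. Whether $s$ is a peak is determined by $W_{s-2p},\dots,W_{s+p}$. The phase of $t$ is determined by the peaks in $\{t-2p,\dots,t-p\}$, and therefore by $W_{t-4p},\dots,W_t$. The other two claims follow from the definitions.

3. Two active positions within distance $p$ have different windows, since otherwise the later one would be idle. From an active position that is not a peak, we can therefore move by at most $p$ to an active position with a strictly larger window. We reach a peak after at most $|\Omega|-1$ moves. Thus every active position is within distance $p|\Omega|$ of a slot. In an interval that meets no slot, only the first $p|\Omega|$ and the last $p|\Omega|$ positions can have this property. $\square$

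### 4.3 Registers, Clocks, and Moves

Each layer constructed below has one head and copies its input to its output along with the new information. Its decoder tests only the signs of affine functions.

**Lemma 11.** *Let $\Gamma$ be a finite set and $K\ge1$. Suppose that each input letter specifies either a record in $\Gamma$ or no record. Then one DeltaNet layer can output the last $K$ records, padded with blanks if there are fewer.*

*Proof.* Identify $\Gamma$ with $[|\Gamma|]$ and the blank with $0$. Let $B\ge2|\Gamma|+1$ be a power of two. We use a scalar state with $h_0=0$ and $k=1$. Without a record, we set $\beta=0$. For a record $\gamma$, we set $\beta=1-1/B$ and $\nu=\gamma/\beta$, which gives $h_t=h_{t-1}/B+\gamma$.

Then $h_t=\sum_{i\ge0}\gamma_iB^{-i}$, where $\gamma_0,\gamma_1,\dots$ are the records from the latest backwards. Hence $B^{K-1}h_t$ exceeds the integer with base-$B$ digits $\gamma_0\cdots\gamma_{K-1}$ by a number between $0$ and $|\Gamma|/(B-1)\le\frac12$. This integer is bounded and equals $\lfloor B^{K-1}h_t+\frac14\rfloor$. Finitely many thresholds determine it. $\square$

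We call this layer a *register*. Its output is unchanged by an error smaller than $B^{1-K}/4$ in $h_t$.

The next result shows that three DeltaNet steps can rotate by an arbitrarily small angle.

**Lemma 12.** *For every $\theta\in(0,\pi)$ there are $2\times2$ matrices $A_0,A_1,A_2\in\Delta$, with $A_0$ diagonal, such that $A_2A_1A_0$ has an eigenvalue $\rho e^{\mathrm i\theta}$ with $\rho>0$.*

*Proof.* Let $U$ be the rotation by $\pi/3$, and let $D=\operatorname{diag}(\mu,1)$ with $0<\mu<1$. The matrix $A_j=U^jDU^{-j}$ lies in $\Delta$, with $\beta=1-\mu$ and $k=U^je_1$. Since $U^3=-I$,
$$A_2A_1A_0=U^2DU^{-1}DU^{-1}D=-(U^{-1}D)^3 .$$
The matrix $U^{-1}D$ has determinant $\mu$ and trace $(1+\mu)/2$.

Let $\varphi=(\pi-\theta)/3$, so that $\frac12<\cos\varphi<1$. The function $(1+\mu)/(4\sqrt\mu)$ equals $\frac12$ at $\mu=1$ and tends to infinity as $\mu\to0$. We choose $\mu$ so that it equals $\cos\varphi$. Then $U^{-1}D$ has the eigenvalues $\sqrt\mu\,e^{\pm\mathrm i\varphi}$, and $A_2A_1A_0$ has the eigenvalue $-\mu^{3/2}e^{-3\mathrm i\varphi}=\mu^{3/2}e^{\mathrm i\theta}$. $\square$

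A *slot system* of width $r$ is a finite or infinite sequence of disjoint intervals of $r$ positions, numbered $1,2,\dots$ from the left. It is passed between layers by giving the phase of each position.

**Lemma 13.** *Suppose that $A_1,\dots,A_r\in\mathcal F$ and that $R=A_r\cdots A_1$ has an eigenvalue $\lambda=\rho e^{\mathrm i\theta}$ with $\rho>0$ and $\theta\in(0,\pi]$. Then one $\mathcal F$-layer with zero offsets maps every slot system of width $r$ to the subsystem of the slots numbered $\lceil 2\pi n/\theta\rceil$ for $n\ge1$.*

*Proof.* Choose a complex vector $\zeta$ with $\zeta^\top R=\lambda\zeta^\top$ and a real initial state $h_0$, scaling $\zeta$ so that $\zeta^\top h_0=1$. The layer applies $A_i$ at phase $i\ge1$ and the identity at phase $0$. At phase $i$ of slot $j$, we have
$$\zeta^\top A_r\cdots A_{i+1}h_t=\zeta^\top R^jh_0=\lambda^j .$$
The decoder keeps the phase if this number has argument in $[0,\theta)$, and outputs phase $0$ otherwise. For each $i$, this is a sign test on two real linear functions of $h_t$. The test succeeds exactly when $2\pi n\le j\theta<2\pi n+\theta$ for an integer $n$, that is, when $j=\lceil2\pi n/\theta\rceil$. $\square$

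We call this layer a *clock*. The gaps between the numbers of consecutive surviving slots, counted from $0$, lie between $\lfloor2\pi/\theta\rfloor\ge2$ and $\lceil2\pi/\theta\rceil$.

Finally, projections can realize every map on a finite set, provided that we ignore the length of the state vector. The idea of letting the state shrink and reading it up to scale also appears in [12].

**Lemma 14.** *Let $P'=\{T':T\in P\}$ be a disjoint copy of $P$, and let $m=4|P|$. For every $g:P\to P$ there are matrices $G_1(g),\dots,G_m(g)\in\Delta$ acting on $\mathbb R^{P\cup P'}$ such that, for every $T\in P$, the vector $G_m(g)\cdots G_1(g)\,e_T$ is a positive multiple of $e_{g(T)}$.*

*Proof.* The *move* from coordinate $i$ to coordinate $j\ne i$ consists of two steps. The first averages the two coordinates, and the second applies $I-e_ie_i^\top$. The move sends both $e_i$ and $e_j$ to $e_j/2$ and fixes all other basis vectors.

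In a first round, we move from $S$ to $g(S)'$ for each $S\in P$. The vector $e_T$ is unchanged until its own move sends it to $e_{g(T)'}/2$. Each later move of this round fixes or halves the result.

In a second round, we move from $S'$ to $S$ for each $S\in P$. Only the move with $S=g(T)$ has an effect, and it produces a positive multiple of $e_{g(T)}$. The two rounds take $4|P|$ steps. $\square$

### 4.4 Sufficiency of Repetition-Invariance

We now assemble the layers. The last layer runs one block behind the input, as in [12], but here the blocks depend on the input and have unbounded length.

**Proposition 15.** *Let $L\in\mathcal R_p$ and $\mathcal F\supseteq\Delta$. Suppose that a product of $p+1$ matrices from $\mathcal F$ has an eigenvalue $\rho e^{\mathrm i\theta}$ with $\rho>0$ and $\theta\in(0,\pi]$. Let $m=4|P|$, and let $\kappa\in\mathbb N$ satisfy $\lfloor2\pi/\theta\rfloor^\kappa\ge m$. Then $L$ is recognized by a network consisting of three DeltaNet layers and $\kappa$ clocks.*

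*Proof.* We construct the network in four steps.

*Step 1: Windows.* The first layer is a register for the last $\ell+4p+1$ letters, with blanks read as $\#$. By Lemma 10, it can output $W_t$, $f_t$, the activity of $t$, and the phase of $t$. We call these slots *original*. An *event* is a position that is active or lies in an original slot. Position $1$ is an event by Lemma 8. By Proposition 9, the table changes only at events.

*Step 2: Blocks.* We pass the original slots through $\kappa$ clocks. A *beat* is the last position of a slot that survives all of them. Cutting after every beat divides the positions into *blocks* $1,2,\dots$. If there are only finitely many beats, the last block is infinite.

Let $m'=\lceil2\pi/\theta\rceil^\kappa$. By Lemma 13, every finite block contains at least $m$ original slots, and hence at least $m$ events. Every block contains at most $m'$ original slots. Its other positions form at most $m'+1$ intervals that meet no original slot. By Lemma 10, every block contains at most
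$$K=m'(p+1)+2p|\Omega|(m'+1)$$
events.

*Step 3: Records.* The next layer is a register for the last $2K+1$ records. Each event $t$ supplies a record, consisting of $f_t$ and a bit that says whether $t$ is a beat. Note that every beat is an event.

For a finite block $b$, let $g_b$ be the composition, in temporal order, of the maps $f_t$ at its events. Let $S_b$ be the table at the end of this block. We set $g_0=\mathrm{id}$ and $S_{-1}=S_0=T_0$. Then $S_b=g_b(S_{b-1})$ for $b\ge0$.

Suppose that the latest event up to time $t$ is the $i$-th event of block $b$. The register holds these $i$ events, all events of the preceding block, and the beat or blank before them. Its output therefore determines $i$, the map $g_{b-1}$, and the composition $\tilde g$ of the first $i$ maps of block $b$. Moreover, $T_t=\tilde g(S_{b-1})$.

*Step 4: Simulation.* The last layer starts at $e_{T_0}$ and has zero offsets. At the $i$-th event of block $b$, it applies $G_i(g_{b-1})$ if $i\le m$. At all other positions it applies the identity.

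We claim that its state on entering block $b$ is a positive multiple of $e_{S_{b-2}}$. This holds for $b=1$. If block $b$ is finite, it has at least $m$ events, so all factors for $g_{b-1}$ are applied within it. Lemma 14 then gives the claim for $b+1$.

At time $t$, with $b$ and $i$ as in Step 3, the decoder forms
$$G_m(g_{b-1})\cdots G_{i+1}(g_{b-1})\,h_t,$$
where the product is empty if $i\ge m$. By the claim and Lemma 14, this vector is a positive multiple of $e_{S_{b-1}}$. The signs of its coordinates determine $S_{b-1}$. The decoder obtains $T_t=\tilde g(S_{b-1})$ and then $q_t=T_t(W_t)$ by a finite look-up. It outputs $1$ exactly when $q_t$ is accepting. $\square$

**Theorem 16.** *Let $\mathcal F\supseteq\Delta$. Then $p(\mathcal F)\in\{0,1,2\}$, and the regular languages recognized by $\mathcal F$-networks are exactly those in $\mathcal R_{p(\mathcal F)}$.*

*Proof.* Example 2 bounds the order $p=p(\mathcal F)$, and Proposition 7 gives one inclusion. By maximality of $p$, some product of $p+1$ matrices from $\mathcal F$ has an eigenvalue outside $[0,\infty)$. The product is real, so after complex conjugation we may take the argument in $(0,\pi]$. Since $\lfloor2\pi/\theta\rfloor\ge2$, Proposition 15 applies with $\kappa=\lceil\log_2m\rceil$. $\square$

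**Theorem 17.** *For a regular language $L$, the following statements are equivalent:*

1. *$L\in\mathcal R_2$.*
2. *$L$ is recognized by a DeltaNet with four layers and one head per layer.*
3. *$L$ is recognized by a Gated DeltaNet.*
4. *$L$ is recognized by a network with symmetric positive semidefinite transitions.*

*Proof.* For $1\Rightarrow2$, we take the matrices of Lemma 12 with $\theta=2\pi/m$ and apply Proposition 15 with $p=2$ and $\kappa=1$. The clock is a DeltaNet layer with $\nu=0$. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

For $4\Rightarrow1$, let $A$ and $A'$ be positive semidefinite. The product $AA'=A^{1/2}(A^{1/2}A')$ has the same characteristic polynomial as the positive semidefinite matrix $A^{1/2}A'A^{1/2}$. The family thus has order two, and Proposition 7 applies. $\square$

### 4.5 Precision and Margins

We first show that the positive result does not depend on long mantissas.

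**Proposition 18.** *Every $L\in\mathcal R_2$ is recognized by a DeltaNet with the following property. On inputs of length at most $n$, its outputs are unchanged if all states are rounded after every step to the nearest floating-point numbers with $O(1)$ mantissa bits and $O(\log n)$ exponent bits. The network and the constants depend only on $L$.*

*Proof.* We use Proposition 15 with $\lceil\log_2m\rceil$ clocks built from Example 2. Each starts at $(1,1,-2)$ and keeps the even-numbered slots, by testing the sign of the first coordinate of $R^jh_0=(-1/8)^jh_0$. In these clocks and in the simulation layer, every coordinate is $0$ or $\pm2^{-i}$ with $-1\le i\le n$. No rounding occurs there.

The two registers have bounded states that change only when a record arrives. A constant number of mantissa bits keeps each rounding error below $B^{1-K}/8$, in the notation of Lemma 11. Each new record divides the earlier error by $B>2$. The total error therefore stays below the tolerance $B^{1-K}/4$. $\square$

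The states in this construction come arbitrarily close to a decision boundary. The last result shows that this cannot be avoided. A network *has a margin* if there is an $\varepsilon>0$ such that, in every layer, $\operatorname{dec}(H,a)=\operatorname{dec}(H',a)$ whenever $(H,a)$ and $(H',a)$ occur in runs of the network and $\|H-H'\|<\varepsilon$.

**Proposition 19.** *Every regular language recognized by a Gated DeltaNet with a margin is star-free.*

*Proof.* Let the inputs of a layer form a $d$-progression given by $u,w,v$, with $d$ arbitrary. The state of a head after $uw^n$ satisfies $s_{n+1}=Ms_n+c$. We show that $s_n$ converges.

If some letter of $w$ has $\alpha<1$, then $\|M\|<1$ and convergence follows. Otherwise, let $V$ be the span of the keys of those letters of $w$ that have $\beta>0$. Then $c\in V$, and $M$ preserves $V$ and is the identity on $V^\perp$. The equation
$$\|(I-\beta kk^\top)y\|^2=\|y\|^2-\beta(2-\beta)\langle k,y\rangle^2$$
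shows that $\|My\|=\|y\|$ only if every factor fixes $y$, that is, only if $y\in V^\perp$. Hence $M$ is a strict contraction on $V$, and $s_n$ converges.

For each fixed non-empty $z$, the stacked state after $uw^nz$ converges as well. The margin then gives the hypothesis of Lemma 6. Induction over the layers and Lemma 5 yield $L\in\mathcal R_\infty$. $\square$

## 5 Conclusion

With exact recurrences and finite-precision activations, DeltaNet has a single limitation on regular languages: it cannot count long repetitions of one or two letters modulo an integer. Every regular language that does not require such counting is recognized with four layers, including $\mathsf{NC}^1$-complete languages. Larger transition families remove this limitation for pairs of letters, remove it entirely, or add no regular language.

These results concern representation and make no claim about training. The networks are large, since the dimension of the last layer is doubly exponential in $|Q|$. It remains open whether polynomial size suffices, whether four layers are necessary, and which class is obtained with unrounded real activations.

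## References

[1] C.S. Ballantine. Products of positive definite matrices. IV. *Linear Algebra and its Applications*, 3:79–114, 1970.

[2] D.A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.

[3] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70(1):32–53, 1986.

[4] R. Grazzi, J. Siems, A. Zela, J.K.H. Franke, F. Hutter, and M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. *International Conference on Learning Representations*, 2025.

[5] B.J. Jain. Semi-metrification of the dynamic time warping distance. arXiv:1808.09964, 2018.

[6] Kimi Team. Kimi Linear: An expressive, efficient attention architecture. arXiv:2510.26692, 2025.

[7] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems*, 2:195–202, 1982.

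[8] A. Kučera and J. Strejček. The stuttering principle revisited. *Acta Informatica*, 41:415–434, 2005.

[9] W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

[10] W. Merrill, Y. Li, T. Romero, et al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.

[11] W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. *International Conference on Machine Learning*, 2024.

[12] B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.

[13] J. Petty, W. Merrill, and A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.

[14] Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: A formal language perspective. *Advances in Neural Information Processing Systems*, 2024.

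[15] I. Schlag, K. Irie, and J. Schmidhuber. Linear transformers are secretly fast weight programmers. *International Conference on Machine Learning*, 2021.

[16] M.P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 8(2):190–194, 1965.

[17] J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, and R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. arXiv:2502.10297, 2025.

[18] S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. *International Conference on Learning Representations*, 2025.
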